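\documentclass[letterpaper, 12pt]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\bp{\overline{p}}
\def\pmax{p_{\sf max}}
\def\Dmax{D_{\sf max}}

\begin{document}

\title{A Short Proof of the Side-Payment Threshold \\ for Interior Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whether content providers and access providers should pay each other is one of the questions of net neutrality. Altman, Caron and Kesidis modeled it as a pricing game with linear demand and with market shares inversely proportional to prices. For two providers of each type, they showed that an interior Nash equilibrium exists if and only if the size of the side payment is at most an explicit fraction, about $4.64\%$, of the maximum price. We give a simpler proof. Once the equilibrium conditions are solved for the providers' margins, their sum is free of the side payment, and one monotonicity observation gives necessity and sufficiency together. The same argument gives the threshold for any $n \geq 2$ providers of each type. It also shows that, at every interior equilibrium of these games, the receivers of a nonzero side payment earn less than the payers.
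\end{abstract}

\section{Introduction}
\label{sec:intro}

A recurring proposal in the net neutrality debate is to let Internet Service Providers (ISPs) charge Content Providers (CPs) for the traffic they generate, or to let CPs charge ISPs for content. Altman, Caron and Kesidis \cite{ack} examined such side payments when several providers of each type compete on usage-based prices. Their main theorem \cite[Theorem 1]{ack} concerns two ISPs and two CPs. It determines exactly which side payments allow an interior equilibrium, that is, one with positive prices, demand and revenues.

This paper gives a short, self-contained proof of that theorem. The idea is to work with each provider's \emph{margin}: its price, plus the side payment received or minus the side payment made. Since the side payment is a transfer, an ISP's margin and a CP's margin add up to the total price paid by the user. For a fixed total price, the sum of the margins that equilibrium requires decreases as the two prices move apart. It is therefore enough to look at two ways of splitting the total price: equally, and entirely to one side.

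Subsection \ref{subsec:related} compares this with earlier arguments, and section \ref{sec:setup} recalls the model. The proof is in subsection \ref{subsec:22}. The remainder of section \ref{sec:side} evaluates the constant and draws consequences, and section \ref{sec:conclusion} concludes.

\subsection{Related Work}
\label{subsec:related}

The only earlier proof we know is the one in \cite{ack}. It writes the first-order conditions as polynomials and takes their sum and difference, both of which still involve the side payment. A substitution that divides by the price gap then leads to the function $g$ of Theorem \ref{thm:main}. Six successive restrictions on the variables discard two inadmissible branches of solutions. Sufficiency is left as a separate check, and second derivatives are computed to show local optimality.

We keep from \cite{ack} the use of sums and differences and the variables $u$ and $v$. Our parameter $a$ is defined differently but equals theirs at equilibrium. What changes is that we solve for the margins \emph{before} adding. The division by the price gap, the analysis of branches, the separate sufficiency check and the second derivatives are then unnecessary. We also prove that rivals charge equal prices, which is part of the set-up in \cite{ack}, and that equilibrium prices are globally optimal.

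The model goes back to \cite{abckrw}. There, for one ISP and two CPs, side payments are already found to harm the ISP that receives them.

In \cite[Theorem 3]{kesidis}, Kesidis cancels the side payment by adding the first-order conditions of a game with one ISP and one CP. This is the closest precedent for our first step. In that game the sum determines the total price. Under competition it also involves the price gap, and our proof uses its monotonicity in that gap.

For global optimality we clear the denominator of a ratio after subtracting its candidate maximum. This is a standard device of fractional programming \cite{jagannathan, dinkelbach}. No result from any of these papers is assumed below.

\section{Problem set-up}
\label{sec:setup}

The game is that of \cite{ack}. There are $n_1$ ISPs with prices $p_{1i}$ and $n_2$ CPs with prices $p_{2j}$, and each user needs one provider of each type.

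\subsection{Demand and Customer Stickiness}

Demand falls linearly from $\Dmax$ to $0$ as the total price rises from $0$ to $\pmax$. We choose units so that $\Dmax = \pmax = 1$. Users of ISP $i$ and CP $j$ then have demand $1 - p_{1i} - p_{2j}$. Within group $k \in \{1,2\}$, the market shares and the mean price are
\[
\sigma_{ki} := \frac{1/p_{ki}}{\sum_j 1/p_{kj}}, \qquad \bp_k := \sum_i \sigma_{ki}\, p_{ki}.
\]
By continuity, a provider that alone charges zero has share $1$.

\subsection{Revenues and Equilibria}

CPs pay ISPs a regulated fee $p_s$, of either sign, per unit of demand. With $s := p_s/\pmax$, revenues are
\begin{align*}
U_{1i} &= \sigma_{1i}\,(1 - p_{1i} - \bp_2)\,(p_{1i} + s), \\
U_{2j} &= \sigma_{2j}\,(1 - \bp_1 - p_{2j})\,(p_{2j} - s).
\end{align*}
The last factor of each is the provider's margin. Prices, demands and margins must be non-negative, and a price profile is \emph{interior} if they are all positive. A profile is a Nash Equilibrium Point (NEP) if no provider can raise its revenue by changing only its own price.

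\section{Side Payments}
\label{sec:side}

\subsection{The threshold for two ISPs and two CPs}
\label{subsec:22}

We first express equilibrium in terms of margins.

\begin{lemma}
\label{lem:margins}
Let $n_1 = n_2 = 2$. The interior NEPs are exactly the profiles in which both ISPs charge some $x > 0$, both CPs charge some $y > 0$, demand $D := 1 - x - y$ is positive, and
\begin{equation}
\label{eq:margins}
x + s = m(x), \qquad y - s = m(y), \qquad \text{where } m(z) := \frac{2zD}{D + 2z}.
\end{equation}
\end{lemma}

\begin{proof}
At an interior profile, a provider with price $p$ whose rival charges $r$ earns
\[
R(p) = \frac{r\,(A - p)(p + t)}{p + r},
\]
where $(A,t)$ is $(1 - \bp_2, s)$ for an ISP and $(1 - \bp_1, -s)$ for a CP. If $p$ is optimal, then $R'(p) = 0$. Conversely, if $R'(p) = 0$, the quadratic $q \mapsto (q + r)(R(q) - R(p))$ has a double root at $p$. It then equals $-r(q - p)^2$, so $p$ is globally optimal. Taking the logarithmic derivative of $R$, the profile is thus a NEP iff every provider satisfies
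\begin{equation}
\label{eq:foc}
\frac{1}{p + t} - \frac{1}{A - p} = \frac{1}{p + r}.
\end{equation}
Two rivals have the same $A$, $t$ and right-hand side, and the left-hand side is strictly decreasing on $-t < p < A$. So \eqref{eq:foc} forces $p = r$. For $p = r$ it reads $\frac{1}{p+t} = \frac1D + \frac{1}{2p}$, which is \eqref{eq:margins}. Finally, $x, y, D > 0$ and \eqref{eq:margins} make the margins positive, so such a profile is interior.
\end{proof}

\begin{theorem}[Altman, Caron and Kesidis]
\label{thm:main}
For $n_1 = n_2 = 2$, an interior NEP exists if and only if
\[
\left|\frac{p_s}{\pmax}\right| \ \leq \ s^* := \max_{a \in [\frac14, \frac12]} g(a),
\qquad
g(a) := \sqrt{\frac{(1-a)(1-2a)^2(4a-1)}{36a}}.
\]
\end{theorem}

\begin{proof}
We list the interior NEPs for all $s$ at once. Put $u := x + y$ and $v := x - y$, so that $D = 1 - u$ and the condition $x, y, D > 0$ means $|v| < u < 1$. As $D + 2x = 1 + v$ and $D + 2y = 1 - v$,
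\[
m(x) = D - \frac{D^2}{1 + v}, \qquad m(y) = D - \frac{D^2}{1 - v}.
\]
The two equations \eqref{eq:margins} are therefore equivalent to their sum and difference,
\begin{equation}
\label{eq:system}
u = 2(D - a), \qquad s = \left(a - \tfrac12\right) v, \qquad \text{where } a := \frac{D^2}{1 - v^2}.
\end{equation}
The second equation just gives $s$, so only the first needs solving.

Fix $u \in (0,1)$. As $|v|$ grows from $0$ to $u$, the total margin $2(D - a)$ decreases strictly and continuously from $2uD$ to $2uD/(1+u)$. Hence it equals $u$ for some $|v| < u$ iff
\[
\frac{2D}{1 + u} < 1 \leq 2D, \qquad \text{that is,} \qquad \frac13 < u \leq \frac12.
\]
The first equation says that $a = 1 - \frac32 u$, or $D = \frac13 (1 + 2a)$. So the values of $a$ that occur are exactly those in $[\frac14, \frac12)$, each with
\[
v = \pm\sqrt{1 - \frac{D^2}{a}} = \pm\sqrt{\frac{(1-a)(4a-1)}{9a}},
\qquad s = \mp\, g(a).
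\]
Since $g$ is continuous and $g(\frac14) = g(\frac12) = 0$, these values of $s$ fill exactly $[-s^*, s^*]$.
\end{proof}

\subsection{Value of the threshold and the paradox}
\label{subsec:consequences}

The constant is $s^* \approx 4.64\%$. To certify the digits, write $36 g^2 = (1-a)(1-2a)^2(4 - 1/a)$. The functions $1-a$, $1-2a$ and $4 - 1/a$ are positive and concave on $(\frac14, \frac12)$, so $\ell := \log g^2$ satisfies $\ell'' \leq -8/(1-2a)^2 \leq -32$ there. At $a = 0.315$ we have $g^2 = 0.0021500\ldots$ and $|\ell'| < 0.07$. Thus $\max \ell \leq \ell(0.315) + 0.07^2/64$, which gives $0.04636 < s^* < 0.04638$.

Strict concavity of $\ell$ also counts the equilibria. For a given $s$, the proof above provides one interior NEP for each root of $g(a) = |s|$ in $[\frac14, \frac12)$. There are therefore two if $0 < |s| < s^*$, and one if $s = 0$ or $|s| = s^*$. At $s = 0$ it is $x = y = \frac14$, where every provider earns $\frac1{16}$.

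The paradox of side payments, displayed in \cite{ack} through plots of revenues, can be read off the margins.

\begin{corollary}
\label{cor:paradox}
Let $n_1 = n_2 = 2$ and $s \neq 0$. At every interior NEP, receivers of the side payment earn less than payers, and less than at the interior NEP for $s = 0$.
\end{corollary}

\begin{proof}
By symmetry, take $s > 0$. Since $m(z) - z$ has the sign of $D/2 - z$ for $z > 0$, \eqref{eq:margins} gives $x < D/2 < y$. As $m$ is increasing and $m(x) + m(y) = u$, we get $m(x) < u/2 < m(y)$. Multiplying by $D/2$ yields $U_{1i} < uD/4 < U_{2j}$, and $uD/4 \leq \frac1{16}$.
\end{proof}

\subsection{Generalization to $n$ providers of each type}
\label{subsec:n}

For $n_1 = n_2 = n$, equilibria were computed in \cite{ack} for each $n < 10$. The margin argument covers all $n \geq 2$ together. Put $c := 1 - 1/n$ and $I_n := [\frac{1}{n+1}, \frac{2}{n+2}]$. With $D = 1 - u$ and $w := u + 2cD$, define on $I_n$
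\[
G_n(u) := \left|a - \tfrac12\right| \sqrt{w^2 - \frac{2cD^2}{a}},
\qquad \text{where } a = \frac{2D - u}{2w}.
\]

\begin{theorem}
\label{thm:n}
For $n_1 = n_2 = n \geq 2$, an interior NEP exists if and only if $|s| \leq \max_{I_n} G_n$. The conclusion of Corollary \ref{cor:paradox} holds whenever $s \neq 0$.
\end{theorem}

\begin{proof}
Revenues still have the form $R$, with $1/r$ now the sum of the reciprocals of the rivals' prices. So \eqref{eq:foc} still characterizes NEPs among interior profiles. Multiplied by $p^2$, it rearranges to
\[
\frac{tp}{p + t} + \frac{p^2}{A - p} = \left(\frac1p + \frac1r\right)^{-1}.
\]
The right-hand side is common to the whole group. The left-hand side is strictly increasing on $\max(0,-t) < p < A$, its first term having derivative $t^2/(p+t)^2$. Hence rivals charge equal prices, $p + r = p/c$, and Lemma \ref{lem:margins} holds with $m(z) = zD/(z + cD)$.

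Now $m(x) = D - 2cD^2/(w + v)$ and $m(y) = D - 2cD^2/(w - v)$, so \eqref{eq:system} becomes
\[
u = 2(D - aw), \qquad s = \left(a - \tfrac12\right) v, \qquad \text{where } a := \frac{2cD^2}{w^2 - v^2}.
\]
As $|v|$ grows from $0$ to $u$, the total margin decreases strictly and continuously from $2uD/(u + 2cD)$ to $uD/(u + cD)$. It equals $u$ for some $|v| < u$ iff $D/n < u \leq 2D/n$, that is, iff $\frac{1}{n+1} < u \leq \frac{2}{n+2}$. In that case $a = (2D - u)/(2w)$ and $s = \pm G_n(u)$, with both signs occurring. The function $G_n$ is continuous on $I_n$ and vanishes at both ends, since $a = \frac12$ at the left end and $v = 0$ at the right end. This proves the first claim.

For $z > 0$, $m(z) - z$ has the sign of $D/n - z$. At $s = 0$ this gives $x = y = 1/(n+2)$, and every provider earns $1/(n+2)^2$. For $s > 0$ it gives $x < D/n < y$, and as before $U_{1i} < uD/(2n) < U_{2j}$. Since $u \leq \frac{2}{n+2} \leq \frac12$, we have $uD/(2n) \leq 1/(n+2)^2$. The case $s < 0$ is symmetric.
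\end{proof}

\section{Conclusions}
\label{sec:conclusion}

We reproved the side-payment threshold of \cite{ack} from two facts: margins add up to the total price, and the total margin required for equilibrium decreases with the price gap. Comparing the two extreme splits of the total price identifies all interior equilibria. In this linear-demand model, the same reasoning gives the threshold and the paradox at interior equilibria for any common number $n \geq 2$ of ISPs and CPs.

\subsection{Future Work}

We have not treated boundary equilibria, convergence to equilibrium, or the application neutrality model of \cite{ack}. Groups of unequal size would be a natural next case. The two groups then have different margin functions, so the total margin need not be largest at the equal split, and the comparison would have to be adapted.

\end{document}
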